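# Uniqueness of proper solutions to the linear complementarity problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Mohan and Talman carried Myerson's notion of properness over to the linear complementarity problem $LCP(q,M)$. We study when this refinement singles out one solution. If $M$ is a nonsingular $P_0$-matrix, there is at most one proper solution for every $q$, although the solution set may be infinite and nonconvex. For a $P_0$-matrix, the proper solutions share one slack vector for every $q$ if and only if each maximal independent set of columns has a positive principal minor. There is exactly one proper solution for every $q$ if and only if $M$ is a nonsingular $P_0$- and $R_0$-matrix. Here the necessity of $P_0$ rests on a recent preprint proving Stone's conjecture, unless $M$ is assumed to be an $R_0$-matrix. For a sufficient matrix, proper solutions exist exactly when there is a strictly positive feasible point. They are then the solutions whose sorted slack vector is lexicographically largest, and for rational data one of them can be computed in polynomial time from any solution. This gives a polynomial algorithm for a proper equilibrium of a zero-sum polymatrix game.

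**Key words.** Linear complementarity problem, properness, uniqueness, $P_0$-matrices, sufficient matrices, nucleolus, polymatrix games.

## 1 Introduction

Myerson [15] introduced the proper equilibrium to discard implausible Nash equilibria, by requiring costlier mistakes to be far less likely than cheaper ones. In a matrix game this requirement leaves essentially no choice. Van Damme [20] showed that the proper equilibria are those found by the procedure of Dresher [6]. They form the nucleolus of the game (Potters and Tijs [16]) and can be computed in polynomial time (Miltersen and Sørensen [13]). For general bimatrix games there is no such uniqueness. Finding a proper equilibrium is then PPAD-complete (Sørensen [18]) and recognizing one is NP-complete (Hansen and Lund [9]).

Mohan and Talman [14] defined perfect, weakly proper and proper solutions for an arbitrary $LCP(q,M)$ and studied their existence. They proved that the solution is proper when $M$ is a $2\times2$ $P$-matrix, and left larger $P$-matrices open. With a $P$-matrix, however, there is nothing to select. A refinement is needed when there are many solutions, and the question is then for which matrices it reduces them to one.

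For ordinary solutions the answers are classical. There is exactly one solution for every $q$ if and only if all principal minors of $M$ are positive (Samelson, Thrall and Wesler [17]). The slack $q+Mz$ is the same at all solutions, for every $q$, if and only if the principal minors are nonnegative and are positive for *every* independent set of columns (see Ingleton [10] and [4, Section 3.4]).

We prove the counterparts of these two theorems for proper solutions. For a $P_0$-matrix, positivity turns out to be needed exactly for the *maximal* independent sets of columns. In particular, a nonsingular $P_0$-matrix admits at most one proper solution, however many of its smaller principal minors vanish. Neither perfectness nor weak properness has this property. These results are in Section 4. They rest on a merging theorem, proved in Section 3: the trembles that support two proper solutions can always be placed on one common scale.

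Section 5 adds existence and shows that there is exactly one proper solution for every $q$ if and only if $M$ is a nonsingular $P_0$- and $R_0$-matrix. The question about $P$-matrices is answered along the way. In the converse statements we need Stone's conjecture, proved in the preprint [22], when $M$ is not assumed to be $P_0$ or $R_0$. Nothing else depends on [22].

Section 6 extends the Dresher–Van Damme description to all problems with a sufficient matrix and a strictly positive feasible point, and derives an algorithm. In Section 7 we show that for a bimatrix game the proper solutions are exactly the proper equilibria. We also compute a proper equilibrium of a zero-sum, or more generally monotone, polymatrix game in polynomial time. For Nash equilibria of zero-sum polymatrix games this was known, see [3].

Three of our tools come from earlier work. The expansion in Lemma 3.1 is a form of the lexicographic representation of Blume, Brandenburger and Dekel [2]. The use of a permutahedron to produce proper trembles is due to Kohlberg and Mertens [11], see also [21]. The degree computation for $P_0$-matrices in Lemma 5.1 follows Gowda and Sznajder [8].

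## 2 Mathematical preliminaries

Let $M$ be a real square matrix of order $n$ and let $q\in R^n$. The *slack* of $z\in R^n$ is $w=q+Mz$. The slacks of $z'$, $z^h$, $z(\alpha)$ are written $w'$, $w^h$, $w(\alpha)$, and so on. A point $z$ is *feasible* if $z\ge0$ and $w\ge0$. It is a *solution* to $LCP(q,M)$ if in addition $z^Tw=0$. We write $x\circ y$ for the coordinatewise product and $e$ for a vector of ones.

For an index set $B$, the principal submatrix is denoted by $M_{BB}$, with $\det M_{\emptyset\emptyset}=1$. We call $B$ a *column basis* if the columns $M_{\cdot j}$, $j\in B$, form a basis of the column space of $M$. The *complementary cone* of $B$ is generated by the vectors $-M_{\cdot j}$, $j\in B$, and $I_{\cdot j}$, $j\notin B$. It is *full* if $M_{BB}$ is nonsingular. A *principal pivot transform* of $M$ is the matrix obtained by exchanging the roles of $z_B$ and $w_B$ for such a set $B$. Its complementary cones are the images of those of $M$ under an invertible linear map.

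We use the following classes, see [4]. The matrix $M$ is

- a *$P$-matrix* (*$P_0$-matrix*) if all its principal minors are positive (nonnegative);
- an *$R_0$-matrix* if $z=0$ is the only solution to $LCP(0,M)$;
- a *$Q$-matrix* if $LCP(q,M)$ is solvable for every $q$, and a *$Q_0$-matrix* if it is solvable whenever it has a feasible point;
- *column sufficient* if $x\circ Mx\le0$ implies $x\circ Mx=0$, and *sufficient* if both $M$ and $M^T$ are column sufficient;
- *semimonotone* if there is no nonzero $x\ge0$ with $Mx$ negative on the support of $x$, and *fully semimonotone* if all its principal pivot transforms are semimonotone.

We need the following results.

**(F1)** A $P_0$-matrix is a $Q$-matrix if and only if it is an $R_0$-matrix [1]. For an $R_0$-matrix all solution sets are bounded. If $M$ is a $P_0$-matrix and $\kappa>0$, then $M+\kappa I$ is a $P$-matrix [4].

**(F2)** Let $M$ be an $R_0$-matrix. The Brouwer degree of $z\mapsto\min(z,q+Mz)$, over a bounded open set containing all solutions, does not depend on $q$. For $q$ outside finitely many hyperplanes it is the sum of $\operatorname{sgn}\det M_{BB}$ over the supports $B$ of the solutions. For a $P$-matrix it equals 1. See [4, Section 6.1].

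**(F3)** Column sufficient matrices are $P_0$-matrices, sufficient matrices are $Q_0$-matrices, and positive semidefinite matrices, symmetric or not, are sufficient [5]. For a sufficient matrix there is a constant $c$ such that
$$\sum_i\big(x_i(Mx)_i\big)^-\le c\sum_i\big(x_i(Mx)_i\big)^+\quad\text{for all }x\in R^n,$$
where $a^\pm=\max(\pm a,0)$ (Väliaho [19]).

**(F4)** A fully semimonotone $Q_0$-matrix is a $P_0$-matrix. This is Stone's conjecture, proved in [22].

For $0<\delta<1$ let $\Pi_n(\delta)$ be the convex hull of all permutations of $(\delta,\delta^2,\dots,\delta^n)$. If $\epsilon$ minimizes a linear function $c^T\epsilon$ over $\Pi_n(\delta)$, then
$$c_i<c_j\ \Rightarrow\ \epsilon_j\le\delta\epsilon_i. \tag{2.1}$$
Indeed, a vertex that violates (2.1) is improved by exchanging two coordinates, and every minimizer is a convex combination of minimizing vertices.

## 3 Properness

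**Definition 3.1** *Let $0<\alpha<1$. A pair of vectors $(w,z)$ is $\alpha$-ordered if $z>0$, $w\ge0$ and, for all $i$ and $j$,*
$$w_i>0\Rightarrow z_i\le\alpha,\qquad w_i<w_j\Rightarrow z_j\le\alpha z_i. \tag{3.1}$$
*A point $z$ is an $\alpha$-proper solution to $LCP(q,M)$ if $(q+Mz,z)$ is $\alpha$-ordered. A proper solution is a limit of $\alpha_h$-proper solutions with $\alpha_h\to0$.*

This is the definition of [14]. The indices in the last inequality are interchanged in Definition 4.1 of that paper, but its proofs use (3.1). A proper solution is clearly a solution. Dropping the second implication in (3.1) gives the *perfect* solutions. Imposing it only for the pairs $i,j$ whose limiting slacks satisfy $\bar w_i<\bar w_j$ gives the *weakly proper* solutions.

Two proper solutions come with unrelated sequences of trembles. To compare them, we first embed each sequence in a family whose orders of magnitude can be varied independently. Put $t_0=1$ and
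$$T_m(\delta)=\{t\in R^m\mid 0<t_k\le\delta t_{k-1},\ k=1,\dots,m\}.$$
This set is convex.

**LEMMA 3.1** *Let positive vectors $z^h$ converge to $\bar z$, and let finitely many affine functions on $R^n$ be given. After passing to a subsequence, there are a map*
$$z(t)=\bar z+t_1u^1+\dots+t_mu^m,$$
*constants $\delta_0\in(0,1)$ and $C\ge1$, and levels $k(i)\in\{0,\dots,m\}$ such that:*

*(i) $z^h=z(t^h)$, where for every $\delta>0$ we have $t^h\in T_m(\delta)$ for large $h$;*

*(ii) each of the given functions of $z(t)$ is positive throughout $T_m(\delta_0)$, negative throughout, or identically zero;*

*(iii) $C^{-1}t_{k(i)}\le z_i(t)\le Ct_{k(i)}$ on $T_m(\delta_0)$ for every $i$.*

**Proof:** If $z^h=\bar z$ infinitely often, take $m=0$. Otherwise pass to a subsequence along which the directions of $z^h-\bar z$ converge to a unit vector $u^1$, and put $t^h_1=(u^1)^T(z^h-\bar z)$. This number is eventually positive and tends to zero. The remainder $z^h-\bar z-t_1^hu^1$ is orthogonal to $u^1$ and is $o(t_1^h)$. Repeat the step with the remainder. The process stops after at most $n$ steps and gives (i).

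An affine function of $z(t)$ has the form $f_0t_0+\dots+f_mt_m$. Unless all coefficients vanish, it lies between one half and twice its first nonzero term on $T_m(\delta_0)$, for small $\delta_0$. This gives (ii). Applied to the coordinates $z_i(t)$, which are positive at $t^h$, it gives (iii). ■

We say that a vector $w\ge0$ *respects the levels* if
$$k(i)=0\Rightarrow w_i=0,\qquad k(i)\le k(j)\Rightarrow w_i\le w_j. \tag{3.2}$$

We now want to interleave the scales of two families according to the sizes of their slacks. The slacks themselves depend on the scales, so this is a fixed point problem.

**LEMMA 3.2** *Let $z(t)$ and $z'(t')$ satisfy (iii) of Lemma 3.1 on $T_m(\delta_0)$ and $T_{m'}(\delta_0)$, with levels $k$ and $k'$. Let $w$ and $w'$ be continuous nonnegative vector functions on $T_m(\delta_0)\times T_{m'}(\delta_0)$ that everywhere respect $k$ and $k'$, respectively. Then for every $\alpha\in(0,1)$ there is a point of $T_m(\alpha)\times T_{m'}(\alpha)$ at which the pair $\big((w,w'),(z,z')\big)$ is $\alpha$-ordered.*

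**Proof:** If $m+m'=0$, then $w$ and $w'$ vanish and there is nothing to prove. Otherwise take a common constant $C$ and let $\delta=\min(\delta_0,\alpha/C^2)$. Define
$$v_l=\max\{w_i\mid k(i)\le l\},\qquad l=0,\dots,m,$$
with $\max\emptyset=0$, and define $v'_l$ in the same way. These functions are continuous. By (3.2),
$$0=v_0\le v_1\le\dots\le v_m,\qquad w_i=v_{k(i)},$$
and similarly for $v'$. Put $c(t,t')=(v_1,\dots,v_m,v'_1,\dots,v'_{m'})$.

Let $S$ be the convex hull of those vertices $(t,t')$ of $\Pi_{m+m'}(\delta)$ for which both $t$ and $t'$ are decreasing. Then $S\subseteq T_m(\delta)\times T_{m'}(\delta)$. By Brouwer's theorem, the map sending $s\in S$ to the point of $S$ nearest to $s-c(s)$ has a fixed point $s^*=(t,t')$. This point minimizes $c(s^*)^Ts$ over $s\in S$.

The two lists that make up $c(s^*)$ are nondecreasing. Merge them into one nondecreasing list, keeping the order within each, and assign $\delta,\delta^2,\dots$ along the merged list. The resulting vertex belongs to $S$, and by the rearrangement inequality it minimizes $c(s^*)^Ts$ over all of $\Pi_{m+m'}(\delta)$. Hence $s^*$ is also a minimizer over $\Pi_{m+m'}(\delta)$, and (2.1) applies to it.

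Thus, if one level has a strictly larger value of $v$ or $v'$ than another level, from either family, its scale is at most $\delta$ times the scale of the other. This remains true when the other level is 0, whose scale is 1. By (iii), a coordinate of $(z,z')$ with a strictly larger slack than another coordinate is at most $C^2\delta\le\alpha$ times that coordinate. A coordinate with positive slack has level at least 1, so it is at most $C\delta\le\alpha$. ■

**THEOREM 3.1** *Let $\bar z$ be a proper solution to $LCP(q,M)$ and $\bar z'$ a proper solution to $LCP(q',M')$. Then for every $\alpha\in(0,1)$ there are $\alpha$-proper solutions $z(\alpha)$ and $z'(\alpha)$ to these problems, converging to $\bar z$ and $\bar z'$ as $\alpha\to0$, such that for all $i$ and $j$*
$$w_i(\alpha)<w'_j(\alpha)\Rightarrow z'_j(\alpha)\le\alpha z_i(\alpha),\qquad w'_j(\alpha)<w_i(\alpha)\Rightarrow z_i(\alpha)\le\alpha z'_j(\alpha). \tag{3.3}$$

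**Proof:** Let $z^h\to\bar z$ be $\alpha_h$-proper, with $\alpha_h\to0$. Apply Lemma 3.1 with the affine functions $w_i$ and $w_i-w_j$, and put $w(t)=q+Mz(t)$. On $T_m(\delta_0)$ these functions have the signs they have at $z^h$ for large $h$. In particular $w(t)\ge0$.

If $k(i)=0$, then $z_i^h>\alpha_h$ for large $h$, so $w_i^h=0$. If $k(i)\le k(j)$, then $z_i^h\ge C^{-2}z_j^h>\alpha_hz_j^h$ for large $h$, so $w_i^h\le w_j^h$. Hence $w(t)$ respects the levels. Do the same for $\bar z'$ and apply Lemma 3.2. The points obtained converge to $\bar z$ and $\bar z'$ because all scales are at most $\alpha$. ■

## 4 Uniqueness

The following lemma is the algebraic part of the uniqueness theorem.

**LEMMA 4.1** *Let $M$ be a $P_0$-matrix with $\det M_{BB}>0$ for every column basis $B$. If $D$ is a nonnegative diagonal matrix and $(M+D)x=0$, then $Mx=0$.*

**Proof:** Let $N=\{i\mid D_{ii}>0\}$. Among the columns of $M$ with indices outside $N$ choose a maximal independent set, with index set $B_0$, and put $K=B_0\cup N$. There is a vector $\tilde x$, supported in $K$, with $\tilde x_N=x_N$ and $M\tilde x=Mx$. Then $D\tilde x=Dx$, so $(M_{KK}+D_{KK})\tilde x_K=0$.

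Extend $B_0$ to a column basis $B$. All added indices lie in $N$, so $B\subseteq K$ and $K\setminus B\subseteq N$. Now
$$\det(M_{KK}+D_{KK})=\sum_{J\subseteq K}\det M_{JJ}\prod_{i\in K\setminus J}D_{ii}.$$
Every term is nonnegative, and the term with $J=B$ is positive. Hence $\tilde x=0$ and $Mx=M\tilde x=0$. ■

**THEOREM 4.1** *Consider the following statements about a square matrix $M$.*

*(i) For every $q$, all proper solutions to $LCP(q,M)$ have the same slack.*

*(ii) $M$ is a $P_0$-matrix and $\det M_{BB}>0$ for every column basis $B$.*

*Then (ii) implies (i). If $M$ is a $P_0$-matrix, an $R_0$-matrix or a $Q_0$-matrix, then (i) implies (ii). Only the $Q_0$ case uses (F4).*

**Proof:** (ii) $\Rightarrow$ (i): Let $\bar z$ and $\bar z'$ be proper solutions to $LCP(q,M)$. Apply Theorem 3.1 to two copies of this problem and put $x=z(\alpha)-z'(\alpha)$. Then $Mx=w(\alpha)-w'(\alpha)$. Taking $j=i$ in (3.3) gives
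$$(Mx)_i<0\Rightarrow x_i>0,\qquad (Mx)_i>0\Rightarrow x_i<0.$$
So $Mx=-Dx$ for a nonnegative diagonal matrix $D$. Lemma 4.1 gives $w(\alpha)=w'(\alpha)$, and in the limit $\bar w=\bar w'$.

(i) $\Rightarrow$ (ii): We proceed in three steps.

*Step 1: $M_{BB}$ is nonsingular for every column basis $B$.* Suppose not, and let $N$ be the complement of $B$. There is a vector $x\ne0$, supported in $B$, with $(Mx)_B=0$. Since the columns in $B$ are independent, $Mx\neq0$.

Take $z_B=e$, $z_N=0$ and $w_B=0$, let $w_N$ have distinct positive coordinates, and put $q=w-Mz$. For small $|\lambda|$ the point $z+\lambda x$ is a solution. Its slack $w+\lambda Mx$ is ordered in the same way as $w$.

Because $B$ is a column basis, every vector $\xi_N$ extends, linearly in $\xi_N$, to a vector $\xi$ with $M\xi=0$. Let $\xi(\alpha)$ be the extension of the vector that has coordinates $\alpha^2,\alpha^3,\dots$ in the order of increasing $w_i$, $i\in N$. Then $z+\lambda x+\xi(\alpha)$ is $\alpha$-proper for small $\alpha$. So all the points $z+\lambda x$ are proper. Their slacks differ, contrary to (i).

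*Step 2: for $q$ outside finitely many hyperplanes there is at most one solution.* A complementary cone that is not full lies in a hyperplane. On a full cone, the basic variables $(z_B,w_N)$ are an invertible linear function of $q$, where $N$ is again the complement of $B$. So, for $q$ outside finitely many hyperplanes, every solution has a support $B$ with $M_{BB}$ nonsingular, and $w_N$ has distinct positive coordinates.

Such a solution is proper, as in [14, Theorem 4.1]: give $z_N$ the values $\alpha^2,\alpha^3,\dots$ in the order of increasing slack, and adjust $z_B$ to keep $w_B=0$. Two different solutions of this kind have different supports, hence different slacks. By (i) there is at most one. In particular, the interiors of the full cones of different index sets are disjoint.

*Step 3: $M$ is a $P_0$-matrix.* Suppose first that $M$ is an $R_0$-matrix, and let $M_{BB}$ be nonsingular. Choose $q$ in the cone of $B$, outside the hyperplanes of Step 2 and (F2). The degree in (F2) then equals $\operatorname{sgn}\det M_{BB}$. Taking $B=\emptyset$ shows that the degree is 1. Hence no principal minor is negative.

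Suppose next that $M$ is a $Q_0$-matrix. By (F4) it suffices to show that $M$ is fully semimonotone. The disjointness found in Step 2 passes to principal pivot transforms, so it suffices to show that it implies semimonotonicity. Otherwise take a nonzero $x\ge0$, with minimal support $B$, such that $(Mx)_B<0$. Then $M_{BB}$ is nonsingular, since moving $x_B$ along its kernel would reduce the support. Put $q_B=-(Mx)_B$ and make the other coordinates of $q$ large and positive. Then $q$ is interior to the cones of both $\emptyset$ and $B$, a contradiction.

Steps 1 and 3 together give (ii). ■

**COROLLARY 4.1** *If $M$ is a nonsingular $P_0$-matrix, then $LCP(q,M)$ has at most one proper solution for every $q$. Conversely, a $P_0$-, $R_0$- or $Q_0$-matrix with this property is a nonsingular $P_0$-matrix. The $Q_0$ case uses (F4).*

**Proof:** The only column basis of a nonsingular matrix is $\{1,\dots,n\}$, and the slack determines the solution. So the first assertion follows from Theorem 4.1. For the converse, the same theorem shows that $M$ is a $P_0$-matrix. Suppose $Mx=0$ with $x\neq0$, and take $q=-Me$. For small $|\lambda|$ the points $e+\lambda x$ are positive and have zero slack, so all of them are proper. ■

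**COROLLARY 4.2** *If $M$ is column sufficient, then for every $q$ all proper solutions have the same slack.*

**Proof:** The vector $x$ in the first part of the proof of Theorem 4.1 satisfies $x_i(Mx)_i<0$ whenever $(Mx)_i\ne0$. Column sufficiency gives $Mx=0$. ■

The first example shows a continuum of perfect solutions from which properness selects one.

**EXAMPLE 4.1** Let
$$M=\begin{bmatrix}0&-1&1\\0&1&0\\-1&0&1\end{bmatrix},\qquad q=\begin{pmatrix}0\\1\\3\end{pmatrix}.$$
This is a column sufficient $R_0$-matrix with determinant 1. The solutions are $(s,0,0)$ for $0\le s\le3$, with slack $(0,1,3-s)$. All are perfect, as the points $(\max(s,\alpha),\alpha,\alpha)$ show. The point $(2,\alpha,\alpha)$ has slack $(0,1+\alpha,1+\alpha)$ and is $\alpha$-proper. So $(2,0,0)$ is the only proper solution. It is neither an endpoint nor the midpoint of the solution set.

The next example shows that weak properness is not enough for Corollary 4.1.

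**EXAMPLE 4.2** Let
$$M=\begin{bmatrix}0&-1&1&0\\0&1&0&1\\0&0&1&0\\-1&0&0&1\end{bmatrix},\qquad q=\begin{pmatrix}0\\1\\1\\3\end{pmatrix}.$$
Every principal minor is 0 or 1, and $\det M=1$. The solutions are $(s,0,0,(s-3)^+)$ for $s\ge0$, an unbounded nonconvex set. Those with $0<s<2$ are weakly proper, as the points $(s,\alpha^2,\alpha^2,\alpha^3)$ show. The point $(\alpha,\alpha^3,\alpha^3+\alpha^4,\alpha^4)$ is $\alpha$-proper for small $\alpha$, so $z=0$ is the only proper solution.

**REMARK 4.1** The converse statements need some assumption on $M$. Let $M=\begin{bmatrix}0&1\\1&0\end{bmatrix}$, which is not a $P_0$-matrix. For $q<0$ the solution is unique. If $q_1\ge0$, then $w_1>0$ at every $\alpha$-proper solution, so a proper solution has $z_1=0$. This forces $q_2\ge0$, and in the same way $z_2=0$. The case $q_2\ge 0$ is symmetric. Thus there is never more than one proper solution.

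## 5 Existence

For $\epsilon\in R^n$, the *$\epsilon$-problem* is to solve $\min(z-\epsilon,q+Mz)=0$. It is $LCP(q+M\epsilon,M)$ in the variable $z-\epsilon$. Let $\Pi=\sigma\Pi_n(\alpha)$ with $0<\sigma\le1$, and consider the system
$$\min(z-\epsilon,w)=0,\qquad \epsilon\text{ minimizes }w^T\epsilon\text{ over }\Pi,\qquad w=q+Mz. \tag{5.1}$$
If $(z,\epsilon)$ satisfies (5.1), then $z$ is $\alpha$-proper. Indeed, $z\ge\epsilon>0$, and $w_j>0$ gives $z_j=\epsilon_j\le\alpha$. If $w_i<w_j$, then (2.1) gives $z_j=\epsilon_j\le\alpha\epsilon_i\le\alpha z_i$.

**LEMMA 5.1** *Let $M$ be a $P_0$-matrix, let $\Pi'\supseteq\Pi$ be a polytope, and let $U\subseteq R^n$ be bounded and open. Suppose that no $\epsilon$-problem with $\epsilon\in\Pi'$ has a solution on the boundary of $U$, and that for some $\epsilon^0\in\Pi'$ the $\epsilon^0$-problem has a solution $z^0\in U$. Then (5.1) has a solution with $z\in U$.*

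**Proof:** Let $p$ be the nearest point map onto $\Pi$, and let $V$ be an open ball containing $\Pi'$. For $0\le\lambda\le1$ put
$$H_\lambda(z,\epsilon)=\big(\min(z-\epsilon,w),\ \epsilon-\lambda p(\epsilon-w)-(1-\lambda)\epsilon^0\big).$$
A zero of $H_\lambda$ has $\epsilon\in\Pi'$, so it does not lie on the boundary of $U\times V$. Hence $H_1$ has the same degree as $H_0$, which is the degree of $\min(z-\epsilon^0,q+Mz)$ over $U$.

For small $\kappa>0$ this is also the degree of $\min(z-\epsilon^0,\,q+Mz+\kappa(z-z^0))$. The latter map belongs to a problem with the $P$-matrix $M+\kappa I$, whose only solution is $z^0\in U$. By (F2) the degree is 1. So $H_1$ has a zero, and this zero satisfies (5.1). ■

**THEOREM 5.1** *If $M$ is a $P_0$-matrix and the solution set of $LCP(q,M)$ is nonempty and bounded, then there is a proper solution.*

**Proof:** Let $U$ be an open ball containing the solution set. By compactness, the $\epsilon$-problem has no solution on the boundary of $U$ when $\epsilon$ is small. For small $\alpha$ we can therefore apply Lemma 5.1, with $\sigma=1$, $\epsilon^0=0$ and $\Pi'$ the convex hull of $\Pi\cup\{0\}$. This gives $\alpha$-proper solutions in $U$. Any limit point as $\alpha\to0$ is proper. ■

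In particular, the solution is proper for a $P$-matrix of any order, which answers the question in [14]. We can now prove the analogue of the Samelson–Thrall–Wesler theorem.

**THEOREM 5.2** *The problem $LCP(q,M)$ has exactly one proper solution for every $q\in R^n$ if and only if $M$ is nonsingular and is both a $P_0$-matrix and an $R_0$-matrix. The "only if" part uses (F4), unless $M$ is assumed to be a $P_0$- or $R_0$-matrix.*

**Proof:** Let $M$ be a nonsingular $P_0$- and $R_0$-matrix. By (F1) every solution set is nonempty and bounded. Theorem 5.1 gives a proper solution, and Corollary 4.1 shows that it is unique.

Conversely, suppose there is always exactly one proper solution. Then $M$ is a $Q$-matrix, hence a $Q_0$-matrix. By Corollary 4.1 it is a nonsingular $P_0$-matrix, and by (F1) it is an $R_0$-matrix. ■

For unbounded solution sets we need one more lemma, which holds for any matrix.

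**LEMMA 5.2** *If $LCP(q,M)$ has an $\alpha$-proper solution for every $\alpha\in(0,1)$, then it has a proper solution.*

**Proof:** Take $\alpha_h$-proper solutions $z^h$, with $\alpha_h\to0$, such that the signs of all $w_i^h$ and $w^h_i-w^h_j$ do not depend on $h$. Let $N=\{i\mid w_i^h>0\}$. Consider the following linear conditions on $z$ and its slack:

- $z_i=z_i^h$ and $w_i\ge0$ for $i\in N$;
- $z_i\ge\min(z_i^h,1)$ and $w_i=0$ for $i\notin N$;
- $w_i\le w_j$ whenever $w^h_i\le w^h_j$.

They are satisfied by $z^h$. Every point satisfying them is $\alpha_h$-proper. Indeed, $w_i<w_j$ implies $w_i^h<w_j^h$, and then $z_j=z_j^h\le\alpha_h\min(z_i^h,1)\le\alpha_hz_i$.

The coefficient matrix of the system does not depend on $h$, and its right-hand side is bounded. By Hoffman's error bound, the systems have solutions that are bounded uniformly in $h$. A limit point of these is proper. ■

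## 6 The sufficient case

In this section $M$ is sufficient. For two solutions $z$ and $z'$ we have $(z'-z)\circ(w'-w)=-z'\circ w-z\circ w'\le0$. Hence, as in [5],
$$z'\circ w=z\circ w'=0,\qquad (z'-z)\circ M(z'-z)=0. \tag{6.1}$$

**Definition 6.1** *Write $w\succeq w'$ if the nondecreasing rearrangement of $w$ is lexicographically at least that of $w'$. The nucleolus of $LCP(q,M)$ is the set of solutions $z$ with $w\succeq w'$ for every solution $z'$.*

**LEMMA 6.1** *Let $M$ be sufficient and let $d\circ Md=0$. Then there is a vector $\gamma>0$ such that*
$$\gamma^T(d\circ Mu+u\circ Md)=0\quad\text{for all }u\in R^n.$$

**Proof:** Put $\pi(u)=d\circ Mu+u\circ Md$. Apply the inequality of (F3) to $d+\lambda u$, divide by $\lambda$, and let $\lambda\downarrow0$. This gives $\sum_i\pi_i(u)^-\le c\sum_i\pi_i(u)^+$. So the range of the linear map $\pi$ contains no nonzero nonpositive vector. By Stiemke's theorem it is orthogonal to a positive vector. ■

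**THEOREM 6.1** *Let $M$ be sufficient. Then $LCP(q,M)$ has a proper solution if and only if it has a feasible point $\hat z>0$. In that case the set of proper solutions is the nucleolus.*

**Proof:** An $\alpha$-proper solution is a positive feasible point, so the condition is necessary.

*Existence.* Let $\hat z>0$ be feasible and fix $\alpha$. Choose $\sigma$ so that $\epsilon\le\hat z$ for all $\epsilon\in\Pi$.

Suppose first that $\hat w>0$. For $\epsilon\in\Pi$ the $\epsilon$-problem is feasible, hence solvable by (F3). The pairs $(\epsilon,z)$ with $\epsilon\in\Pi$ and $z$ a solution to the $\epsilon$-problem form a finite union of polyhedra, one for each complementarity pattern. If this union were unbounded, one of the polyhedra would contain a ray $(\epsilon,z+\lambda d)$ with $d\ne0$. Then $d\ge0$, $Md\ge0$ and
$$d\circ Md=d\circ w=(z-\epsilon)\circ Md=0.$$
Lemma 6.1 with $u=\hat z-z$ would give $\gamma^T(d\circ\hat w+(\hat z-\epsilon)\circ Md)=0$, which is impossible. So the union is bounded. Lemma 5.1, with $\Pi'=\Pi$ and $U$ a large ball, shows that (5.1) is solvable.

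In general, this argument applies to $q+\kappa e$ for every $\kappa>0$, with the same $\Pi$. The triples $(q,z,\epsilon)$ satisfying (5.1) form a finite union of polyhedra, one for each face of $\Pi$ and each complementarity pattern. Hence the set of $q$ for which (5.1) is solvable is closed, and (5.1) is solvable for $\kappa=0$ too. Lemma 5.2 now gives a proper solution.

*Every proper solution is in the nucleolus.* Let $z$ be the limit of $\alpha_h$-proper solutions $z^h$, and let $z'$ be any solution. For large $h$ we have $z\circ w^h=0$. By (6.1) we may apply Lemma 6.1 to $d=z'-z$. With $u=z^h-z$ it gives
$$\sum_i\gamma_iz'_iw_i^h+\sum_i\gamma_iz_i^h(w'_i-w_i)=0, \tag{6.2}$$
where $\gamma$ does not depend on $h$.

Suppose $w'\succeq w$ and $w'\ne w$. Let $J=\{j\mid w_j\neq w'_j\}$, and let $i$ minimize $w_j$ over $J$. Deleting common coordinates does not affect the order $\succeq$, so $w'_j\ge w_i$ for all $j\in J$. In particular $w'_i>w_i$. Moreover, every $j$ with $w'_j<w_j$ has $w_j>w_i$, and therefore $z_j^h\le\alpha_hz_i^h$ for large $h$. So the second sum in (6.2) is positive for large $h$, while the first is nonnegative.

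This contradiction shows that $z$ is in the nucleolus, and that every member of the nucleolus has slack $w$.

*Every member of the nucleolus is proper.* Let $z$ and $z^h$ be as above, and let $z'$ be a solution with $w'=w$. By (6.2), $z'_j=0$ whenever $w_j^h>0$. Put
$$\tilde z=(1-\alpha_h)z'+\alpha_hz^h,\qquad \tilde w=(1-\alpha_h)w+\alpha_hw^h.$$
Then $\tilde z>0$ and $\tilde w\ge0$. For large $h$, the inequality $\tilde w_j>0$ implies $w_j^h>0$, and so $\tilde z_j=\alpha_hz_j^h\le\alpha_h$. Likewise $\tilde w_i<\tilde w_j$ implies $w_i^h<w_j^h$, and so $\tilde z_j=\alpha_hz_j^h\le\alpha_h^2z_i^h\le\alpha_h\tilde z_i$. Thus $\tilde z$ is $\alpha_h$-proper, and it converges to $z'$. ■

Column sufficiency alone does not give this description. In Example 4.1 the nucleolus is $\{0\}$, while the proper solution is $(2,0,0)$.

**THEOREM 6.2** *Let $q$ and $M$ be rational, with $M$ sufficient. Given any rational solution to $LCP(q,M)$, one can decide in polynomial time whether a proper solution exists, and compute one if it does. If $M$ is positive semidefinite, no solution needs to be given.*

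**Proof:** The existence of a positive feasible point is decided by linear programming. Suppose there is one, and let $z^*$ be the given solution. By (6.1) all solutions lie in the polyhedron
$$F=\{z\mid z\ge0,\ w\ge0,\ z^Tw^*=w^Tz^*=0\}.$$
Compute a point $z^0\in F$ at which the supports of $z^0$ and $w^0$ are maximal. We claim that the solution set is
$$\{z\in F\mid z^Tw^0=w^Tz^0=0\}. \tag{6.3}$$
For a solution $z$, Lemma 6.1 with $d=z-z^*$ and $u=z^0-z^*$ gives $\gamma^T(z\circ w^0+z^0\circ w)=0$. So $z$ belongs to (6.3). Conversely, for $z$ in (6.3) the slack vanishes on the support of $z^0$, which contains the support of $z$. This proves the claim.

The nucleolus is nonempty by Theorem 6.1, and it is found from (6.3) by the usual sequence of linear programs. Maximize the least slack among the coordinates not yet fixed. Restrict to the optimal set, fix the coordinates that equal the optimal value throughout this set, and repeat. By convexity each round fixes at least one coordinate.

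The values $v_1,\dots,v_r$ of the first $r$ rounds have polynomial size. Indeed, they form the lexicographic maximum of $v$ over the polyhedron given by (6.3), by $v_1\le\dots\le v_r$, by $w_i=v_l$ for $i$ fixed in round $l$, and by $w_i\ge v_r$ for the other $i$. Since (6.3) only sets certain coordinates of $z$ and $w$ to zero, this polyhedron is described by the original data.

For positive semidefinite $M$, a first solution is found in polynomial time by the methods of [12]. ■

**REMARK 6.1** Whether all problems with a sufficient matrix can be solved in polynomial time is a separate question, see [7]. For the larger class of Theorem 4.1 we give no efficient algorithm. We also do not know whether the existence statement of Theorem 6.1 holds for every matrix that is both $P_0$ and $Q_0$.

## 7 The bimatrix and polymatrix case

We describe games by costs. A completely mixed strategy profile is *$\alpha$-proper* in the sense of [15] if, whenever one pure strategy of a player costs more than another pure strategy of the same player, its probability is at most $\alpha$ times the probability of the other. A *proper equilibrium* is a limit of such profiles as $\alpha\to0$. The *regret* of a pure strategy is its cost minus the least cost available to its player.

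Let a bimatrix game have cost matrices $A>0$ and $B>0$. Consider the problem with variables $(x,y,v_1,v_2)$ and slack
$$\big(Ay-v_1e,\ \ B^Tx-v_2e,\ \ e^Tx-1,\ \ e^Ty-1\big). \tag{7.1}$$
At a solution $x$ and $y$ are nonzero, so $v_1,v_2>0$ and $e^Tx=e^Ty=1$. Thus the solutions are the Nash equilibria together with their costs. The formulation in [14] has two additional blocks of ones, which only shift $v_1$ and $v_2$ by 1.

It is shown in [14] that some proper equilibrium yields a proper solution. Definition 3.1 appears more demanding than Myerson's, because it also compares the mistakes of different players. Lemma 3.2 shows that for two players it is not.

**THEOREM 7.1** *A Nash equilibrium of the bimatrix game is proper if and only if the corresponding solution to (7.1) is proper.*

**Proof:** For small $\alpha$, an $\alpha$-proper solution near a solution has $v_1,v_2>\alpha$. Its last two slacks therefore vanish, and $(x,y)$ is an $\alpha$-proper profile. This proves one implication.

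Conversely, let $\alpha_h$-proper profiles $(x^h,y^h)$ converge to the equilibrium. Apply Lemma 3.1 to $x^h$, with the function $e^Tx-1$ and the differences of the coordinates of $B^Tx$. Apply it to $y^h$, with $e^Ty-1$ and the differences of the coordinates of $Ay$. We obtain families $x(t)$ and $y(t')$ of completely mixed strategies, on which each player ranks his pure strategies as he does along the sequence.

Let $w$ and $w'$ be the regret vectors of the two players. They are continuous in $(t,t')$. As in the proof of Theorem 3.1, $k(i)\le k(j)$ implies $w_i\le w_j$. In particular the strategies of level 0 have regret zero. So $w$ respects the levels of $x(t)$, and likewise $w'$ respects the levels of $y(t')$.

By Lemma 3.2 there are profiles, converging to the equilibrium as $\alpha\to0$, at which $\big((w,w'),(x,y)\big)$ is $\alpha$-ordered. Let $v_1$ and $v_2$ be the least costs at such a profile. They are at least $a$, the smallest entry of $A$ and $B$, and their slacks are zero. So for small $\alpha$ we have an $\alpha'$-proper solution to (7.1), with $\alpha'=\alpha/\min(1,a)$. ■

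In a *polymatrix game* the profiles form the set $X=\{x\ge0\mid Ex=e\}$, where each row of $E$ sums the probabilities of one player. The costs of the pure strategies are the coordinates of $Gx$, for a matrix $G$ with zero diagonal blocks. The game is *monotone* if $u^TGu\ge0$ whenever $Eu=0$. It is *zero-sum* if $x^TGx=0$ on $X$. In that case $u^TGu=0$ whenever $Eu=0$, so the game is monotone.

**THEOREM 7.2** *In a monotone polymatrix game, form one vector from the regrets of all players. Some Nash equilibrium maximizes this vector in the order $\succeq$ among all Nash equilibria, and every such equilibrium is proper. For rational costs one of them can be computed in polynomial time.*

**Proof:** Let $P$ be the orthogonal projection onto $\{u\mid Eu=0\}$, and let $\bar x$ be the uniform profile. For $x\in X$ we have $PGPx+PG\bar x=PGx$, which differs from $Gx$ by a constant for each player. Choose $\kappa$ so that $PGx+\kappa e>0$ on $X$. Consider the problem in the variables $(x,v)$ with
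$$M=\begin{bmatrix}PGP&-E^T\\E&0\end{bmatrix},\qquad q=\begin{pmatrix}PG\bar x+\kappa e\\-e\end{pmatrix}.$$
The matrix $M$ is positive semidefinite.

Every Nash equilibrium gives a solution with $v>0$, whose slack is the regret vector followed by zeros. By (6.1) every solution then satisfies $Ex=e$, and so it arises from a Nash equilibrium in this way. The point $(\bar x,v)$ with $v>0$ small is a positive feasible point. By Theorem 6.1 the nucleolus is nonempty and consists of proper solutions.

As in the first part of the proof of Theorem 7.1, each proper solution gives a proper equilibrium. Theorem 6.2 computes one in polynomial time. ■
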